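\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Extremality of the Wigner Solution for Large $N$ Harish-Chandra-Itzykson-Zuber Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The large $N$ limit of the Harish-Chandra-Itzykson-Zuber integral is known in closed form when both spectra are Wigner semicircles. We prove that this solution is extremal among all centered, compactly supported spectra of finite free entropy. At given free entropies it has the smallest free energy and the smallest overlap, and its instanton has the smallest entropy at every intermediate time. When the two spectra are equal, it also has the smallest free energy at given variance. In that case the free energy is an upper envelope of rescaled Wigner formulas, which yields a quantity that varies monotonically from the narrow to the dilute limit. Only semicircles attain these minima.
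\end{abstract}

\maketitle

A solvable case is most informative when it is also an extreme case: the ball bounds the surface area of every body, and the Gaussian bounds the entropy of every signal. It is therefore worth asking what the few solvable cases of the Harish-Chandra-Itzykson-Zuber (HCIZ) integral \cite{HC,IZ} say about all the others. This integral, which governs coupled matrix models and the Bayesian denoising of large matrices, reads
\be\label{def}
{\cal I}_\beta(A,B)=\int {\cal D}\Omega\; e^{\frac{\beta N}{2}\Tr A\Omega B\Omega^\dagger}.
\ee
Here $A,B$ are self-adjoint $N\times N$ matrices, and ${\cal D}\Omega$ is the Haar measure of the orthogonal, unitary or symplectic group, for $\beta=1,2,4$. When the spectra stay bounded and converge to distributions $\rho_A,\rho_B$, the quantity $N^{-2}\ln{\cal I}_\beta$ has a limit $F_\beta(A,B)$, which we call the free energy. Since $F_\beta=\beta F_2/2$ \cite{GZ,Zuber,BBMP}, we only discuss $\beta=2$.

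Matytsin \cite{Matytsin} expressed $F_2$ through the least action of a fluid that flows from $\rho_A$ to $\rho_B$, and Guionnet and Zeitouni proved his formula \cite{GZ}. Bun, Bouchaud, Majumdar and Potters \cite{BBMP} obtained this flow as the instanton of Dyson's Brownian motion. They solved it for centered semicircles of standard deviations $\sigma_A,\sigma_B$ and found $F_2=F_W(\sigma_A\sigma_B)$, where
\be\label{FW}
F_W(\theta)=\frac12\left[\sqrt{1+4\theta^2}-1-\ln\frac{1+\sqrt{1+4\theta^2}}{2}\right]
=\max_{0\le s<1}\left[s\theta+\frac12\ln(1-s^2)\right].
\ee
For a general centered spectrum of unit variance, they derived the dilute ($\theta\to\infty$) expansion
\be\label{dilute}
F_2(\theta A,A)=\theta-\frac12\ln\theta-\frac34-\iint\dd x\,\dd y\,\rho_A(x)\rho_A(y)\ln|x-y|-\frac{\pi^2}{6\theta}\int\dd x\,\rho_A^3(x)+\dots
\ee
Closed forms remain rare, and a convergent numerical scheme for general spectra is very recent \cite{MM}. Is the Wigner solution just one example, or does it bound the others? Equation (\ref{dilute}) gives conflicting hints: at fixed variance, the semicircle makes the first shape-dependent term as small as possible and the second as large as possible. In this Letter we show that the Wigner solution is extremal at every coupling, and that its whole trajectory is extremal too.

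To state the results, we describe a centered spectrum $\rho$ by its quantile function $X(p)$. It belongs to the closed convex cone ${\cal K}$ of nondecreasing functions of zero mean in $L^2(0,1)$. The free entropy and the free Fisher information \cite{Voiculescu} are, in our normalization,
\be
\chi(X)=\iint\dd p\,\dd p'\ln|X(p)-X(p')|,\qquad
\Phi(X)=\frac{4\pi^2}{3}\int\dd x\,\rho^3=\frac{4\pi^2}{3}\int\frac{\dd p}{X'(p)^2},
\ee
with $\Phi=\infty$ when $\rho$ has no density in $L^3$. We use three measures of the width of a spectrum,
\be
\sigma=\|X\|,\qquad w=e^{\chi+1/4},\qquad \ell=\Phi^{-1/2}.
\ee
They are homogeneous of degree one. All three equal $1$ for the unit semicircle $\rho_W$, whose quantile function we call $W$. {\it Throughout, $\rho_A$ and $\rho_B$ are centered, compactly supported, and have $\chi>-\infty$.}

The function $\theta\mapsto F_2(\theta A,B)$ is convex and nonnegative, and vanishes at $0$. Its right derivative at $\theta=1$ is the overlap $m$. Where the derivative exists, $m$ is the limit of the mean of $N^{-1}\Tr A\Omega B\Omega^\dagger$ under the weight in Eq.~(\ref{def}). For semicircles, Eq.~(\ref{FW}) gives $m(m+1)=\sigma_A^2\sigma_B^2$. We prove the following.

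(i) {\it The free energy and the overlap satisfy
\be\label{res1}
F_2(A,B)\ge F_W(w_Aw_B),\qquad m(m+1)\ge w_A^2w_B^2.
\ee
Either inequality is an equality if and only if both spectra are semicircles.}

(ii) {\it Let $R$ stand for $w$, or for $\ell$ if $\rho_A,\rho_B\in L^3$. The width $R(t)$ of the instanton is concave in $t\in[0,1]$, and
\be\label{res2}
R(t)^2\ge(1-t)^2R_A^2+t^2R_B^2+t(1-t)\sqrt{1+4R_A^2R_B^2}.
\ee
Equality holds at some $t\in(0,1)$ if and only if both spectra are semicircles.}

(iii) {\it Let $\sigma_A=1$ and $K=1/\ell_A\in[1,\infty]$. Put $f(\theta)=F_2(\theta A,A)$ and $m(\theta)=\theta f'(\theta^+)$. There is a function $c_A$, with values in $(-\infty,\infty]$, such that for all $\theta>0$
\be\label{res3}
f(\theta)=\max_{1\le\kappa\le K,\ \kappa<\infty}\left[\kappa F_W(\theta/\kappa)+\frac{\kappa-1}{2}\ln\theta-c_A(\kappa)\right].
\ee
The quantity $[2m(\theta)+1]^2-4\theta^2$ is nondecreasing, with limits $1$ at $\theta=0$ and $K^2$ at $\theta=\infty$. The difference $f-F_W$ is nondecreasing, with limits $0$ and $-\ln w_A$. It is positive for all $\theta>0$ unless $\rho_A=\rho_W$.}

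Thus for equal spectra, $w$ can be replaced in Eq.~(\ref{res1}) by the larger width $\sigma$. For spectra of different shapes this replacement fails at large coupling, since $F_2\le\langle X_A,X_B\rangle<\sigma_A\sigma_B$ while $F_W(\theta)\sim\theta$.

The closest earlier results that we know in free probability concern infinite coupling. There, Eq.~(\ref{res1}) reduces to $\langle X_A,X_B\rangle\ge w_Aw_B$. This is the scale-invariant form of Diez's symmetrized transport inequality \cite{Diez}, which strengthens that of Biane and Voiculescu \cite{BV} and is modeled on a classical theorem of Fathi \cite{Fathi}. In the same limit, (ii) reduces to the concavity of the widths along optimal transport. Statements (i) and (ii) also have commutative relatives: transport inequalities under a mutual information constraint \cite{BWO,CL}, and concavity properties of the entropy along Schr\"odinger bridges \cite{Ripani}. We borrow from \cite{BWO} the idea of transporting a correlated Gaussian pair, and from \cite{LP} the use of convexity on difference quotients. The changes of variables behind (ii) and (iii) are those of conformal mechanics \cite{DFF}.

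We begin with the tools. The theorem of \cite{GZ}, in the form given in \cite[Theorem 1.1]{MM}, states that
\be\label{GZ}
F_2(A,B)=\frac{\sigma_A^2+\sigma_B^2}{2}-\frac{\chi_A+\chi_B}{2}-\frac34-S,\qquad
S=\min\int_0^1\dd t\left[\frac12\|\dot X_t\|^2+\frac18\Phi(X_t)\right].
\ee
The minimum is over absolutely continuous paths in ${\cal K}$ from $X_A$ to $X_B$.\footnote{The action is usually written $\frac12\iint\rho\,(v^2+\pi^2\rho^2/3)$. The least value of $\int\rho v^2$ compatible with the continuity equation is the squared Wasserstein speed \cite[Theorem 8.3.1]{AGS}, which on the line is $\|\dot X_t\|^2$. Centering a path can only lower its action.} The minimizing path is the instanton.

The widths $w$ and $\ell$ are upper semicontinuous on ${\cal K}$. They are also superadditive, because $w$ is proportional to a geometric mean of differences of $X$, and $\ell$ to a power mean of $X'$ of exponent $-2$. In particular $\Phi$ is convex. The action is therefore strictly convex, and the instanton is unique.

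Let $Y\in{\cal K}$ have a density $\rho\in L^3$. Put $h(x)=2\,{\rm p.v.}\!\int\dd y\,\rho(y)/(x-y)$ and $h_Y=h\circ Y$, so that $\|h_Y\|^2=\Phi(Y)$ \cite{Voiculescu}. For every $X\in{\cal K}$,
\be\label{tangent}
\langle h_Y,X\rangle=\iint\dd p\,\dd p'\,\frac{X(p)-X(p')}{Y(p)-Y(p')}\ \ge\ \frac{w(X)}{w(Y)}.
\ee
To get the equality, restrict the double integral to $|Y(p)-Y(p')|>\delta$ and let $\delta\to0$. The integrand is nonnegative, and the truncated Hilbert transforms converge to $h$ in $L^3(\dd x)$, hence in $L^2(\rho)$. The inequality is Jensen's. Since $h_W=W$, the choices $X=W$ and $Y=W$ give the known chain
\be\label{chain}
\ell(X)\le w(X)\le\langle W,X\rangle\le\sigma(X).
\ee
The middle inequality is strict unless $X$ is a multiple of $W$.

We now prove (i). The idea is to use the relative eigenbasis of two correlated Wigner matrices as a trial state for arbitrary $A$ and $B$. Take $A$ and $B$ diagonal, with entries $\nu_i$ and $\lambda_i$ equal to the averages of $X_A$ and $X_B$ over $[(i-1)/N,i/N]$. These entries are strictly increasing in $i$, because the spectra have no atoms.

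Let $G_1,G_2$ be Gaussian unitary (GUE) matrices, each of weight $e^{-N\Tr G^2/2}$, whose corresponding entries have correlation $s\in[0,1)$. Let $V_k$ diagonalize $G_k$, with increasing eigenvalues and independent uniform phases, and put $\Omega=V_1^\dagger V_2$. For $s=0$ this matrix is Haar distributed. Relative entropy $H$ cannot increase under a map, so in general $H(\Omega\,|\,{\rm Haar})\le-\frac{N^2}{2}\ln(1-s^2)$. The Gibbs variational principle gives
\be\label{gibbs}
N^{-2}\ln{\cal I}_2(A,B)\ge N^{-1}\,\E\Tr\big(V_1AV_1^\dagger\,V_2BV_2^\dagger\big)+\tfrac12\ln(1-s^2).
\ee
Write $X_A=\varphi_A\circ W$ and $X_B=\varphi_B\circ W$. Expand $\varphi_A=\sum_{n\ge1}a_nU_n$ and $\varphi_B=\sum_{n\ge1}b_nU_n$ in the orthonormal polynomials of $\rho_W$, which are $U_n(2\cos\alpha)=\sin[(n+1)\alpha]/\sin\alpha$. By Wigner's theorem, for any polynomial $P$,
\[
N^{-1}\,\E\Tr\big[V_1AV_1^\dagger-P(G_1)\big]^2\to\|\varphi_A-P\|_{L^2(\rho_W)}^2,
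\]
and likewise for $B$. Asymptotic freeness gives $N^{-1}\E\Tr U_n(G_1)U_l(G_2)\to s^n\delta_{nl}$ \cite{BKS,MS}. Approximating $\varphi_A,\varphi_B$ by polynomials in Eq.~(\ref{gibbs}), we obtain
\be\label{trial}
F_2(A,B)\ge\Gamma(s)+\tfrac12\ln(1-s^2),\qquad\Gamma(s)=\sum_{n\ge1}a_nb_ns^n.
\ee

The terms of $\Gamma$ can have either sign, but its derivative is the mean of a nonnegative quantity. Let $D_A(x,y)=[\varphi_A(x)-\varphi_A(y)]/(x-y)\ge0$, which is integrable for $\rho_W\otimes\rho_W$ by Eq.~(\ref{tangent}). For $x=2\cos\alpha$ one has ${\rm p.v.}\!\int\dd y\,\rho_W(y)U_l(y)/(x-y)=\cos(l+1)\alpha$. The same truncation as before then gives
\[
\iint D_A(x,y)\,U_j(x)U_l(y)\,\dd\rho_W\dd\rho_W=\int\varphi_A\,\big[U_j\cos(l+1)\alpha+U_l\cos(j+1)\alpha\big]\dd\rho_W=a_{j+l+1}.
\]
Let $(x,x')$ and $(y,y')$ be independent pairs, each distributed with the free Mehler density \cite{BKS}
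\[
\sum_{n\ge0}s^nU_n(x)U_n(x')=\frac{1-s^2}{|1-se^{i(\alpha+\alpha')}|^2\,|1-se^{i(\alpha-\alpha')}|^2}>0
\]
with respect to $\rho_W\otimes\rho_W$. This series converges uniformly. Moreover $\E\ln D_A=\chi_A+\frac14=\ln w_A$, and likewise for $B$. By Jensen's inequality,
\be\label{jensen}
\Gamma'(s)=\sum_{j,l\ge0}s^{j+l}a_{j+l+1}b_{j+l+1}=\E\big[D_A(x,y)D_B(x',y')\big]\ge w_Aw_B.
\ee
Since the density is positive, equality forces both $D_A$ and $D_B$ to be constant. Hence $\Gamma(s)\ge s\,w_Aw_B$, with strict inequality for $s>0$ unless both spectra are semicircles. Taking in Eq.~(\ref{trial}) the $s$ that is optimal in Eq.~(\ref{FW}) proves the first half of (i), with its equality case. Letting $s\to1$ also recovers
\be\label{santalo}
\langle X_A,X_B\rangle\ge w_Aw_B.
\ee

The bound on the overlap requires a second estimate. Put $J=m-F_2(A,B)$, which is nonnegative by convexity. We claim that
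\be\label{second}
m\ge w_A^2w_B^2\,e^{-2J}.
\ee
We may assume that $F_2(\theta A,B)$ is differentiable at $\theta=1$; the general case follows by letting $\theta\downarrow1$ through points of differentiability. Now draw $\Omega$ with the HCIZ weight itself, so that $H(\Omega\,|\,{\rm Haar})=N^2[J+o(1)]$. Put $M=\Omega B\Omega^\dagger$ and $\xi_i=\E M_{ii}$. Invariance of the Haar measure under infinitesimal rotations of the coordinates $i,j$ gives the Ward identity
\be\label{ward}
\xi_i-\xi_j=N(\nu_i-\nu_j)\,\E|M_{ij}|^2.
\ee
Jensen's inequality on each cell of our discretization gives $N^{-2}\sum_{i\ne j}\ln|\nu_i-\nu_j|\ge\chi_A-o(1)$, and likewise for the $\lambda_i$.

To give $M$ a density, replace $\lambda_i$ by $\lambda_i+N^{-3}(i+u_i)$, where the $u_i$ are uniform on $[0,1]$ and independent of each other and of $\Omega$. This widens every gap, and produces a matrix $\tilde M=M+O(N^{-2})$. Let $v_{ij}=N\E|\tilde M_{ij}|^2$. Then
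\be\label{sandwichH}
\frac12\sum_{i,j}(v_{ij}-1-\ln v_{ij})\le H(\tilde M\,|\,{\rm GUE})\le N^2\left[J+\frac{\sigma_B^2}{2}-\chi_B-\frac34+o(1)\right].
\ee
The left inequality holds because independent Gaussians maximize the entropy at given second moments. The right side adds the relative entropy of $\Omega$ to that of the eigenvalues. For the latter, we used that the GUE eigenvalue weight $\prod_{i<j}(\lambda_i-\lambda_j)^2e^{-N\sum\lambda_i^2/2}$ has total mass $e^{-3N^2/4+o(N^2)}$, and that the smearing contributes only $3N\ln N$.

Since $\sum_{i,j}v_{ij}=N^2[\sigma_B^2+o(1)]$ and $v_{ii}=O(N)$, Eq.~(\ref{sandwichH}) implies
\[
N^{-2}\sum_{i\ne j}\ln v_{ij}\ge2\ln w_B-2J-o(1).
\]
By Eq.~(\ref{ward}), $v_{ij}\le(\zeta_i-\zeta_j)/(\nu_i-\nu_j)$ for $i\ne j$, where $\zeta_i=\xi_i+C\nu_i/N$ and $C$ is independent of $N$. The $\zeta_i$ are increasing, bounded and centered. Viewed as step functions on $(0,1)$, they converge along a subsequence to a bounded $Z\in{\cal K}$. Upper semicontinuity of the logarithmic energy gives $w(Z)\ge w_Aw_B^2e^{-2J}$. Finally, $m=\langle X_A,Z\rangle\ge w_Aw(Z)$ by Eq.~(\ref{santalo}). This proves Eq.~(\ref{second}).

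Choose $s$ with $1-s^2=e^{-2J}$. Equation (\ref{trial}) becomes $m\ge\Gamma(s)\ge s\,w_Aw_B$, and Eq.~(\ref{second}) becomes $m\ge(1-s^2)w_A^2w_B^2$. Squaring the first and adding the second gives $m^2+m\ge w_A^2w_B^2$. Equality requires equality in both, hence $s>0$ and $\Gamma(s)=s\,w_Aw_B$, hence two semicircles. This completes (i).

We turn to (ii). We shall compare the instanton with a competing path, so that no regularity of the flow is needed. On an interval $[t_-,t_+]$ of length $L$, the positive solution of $\ddot r=-\kappa^2/(4r^3)$ with boundary values $r_\pm>0$ is
\be\label{ermakov}
r^2=(1-u)^2r_-^2+u^2r_+^2+u(1-u)\sqrt{\kappa^2L^2+4r_-^2r_+^2},\qquad u=\frac{t-t_-}{L}.
\ee
It is concave in $t$ and, inside the interval, strictly increasing in $\kappa$ and in $r_\pm$. For $\kappa=1$ it is the width of the Wigner instanton of \cite{BBMP}. Substituting $X_t=r(t)Y_t$ gives
\be\label{frame}
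\frac12\|\dot X\|^2+\frac18\Phi(X)=\frac{r^2}{2}\|\dot Y\|^2+\frac{\Phi(Y)+\kappa^2\|Y\|^2}{8r^2}+\frac{\dd}{\dd t}\left(\frac{r\dot r}{2}\|Y\|^2\right).
\ee
In this moving frame the fluid sits in a harmonic trap. The set ${\cal C}=\{X\in{\cal K}:R(X)\ge1\}$ is closed and convex, so the nearest-point projection $\Pi$ onto it is $1$-Lipschitz and cannot increase the kinetic energy. The main point is that it cannot increase the potential energy either. Precisely, for $Y\in{\cal K}$ and $Z=\Pi Y$,
\be\label{proj}
\Phi(Z)+\kappa^2\|Z\|^2\le\Phi(Y)+\kappa^2\|Y\|^2\qquad\text{whenever}\qquad\kappa^2\le Q(Z)\equiv1+\frac{(\langle W,Z\rangle-1)^2}{\|Z\|^2}.
\ee

To prove this, we may assume $Y\notin{\cal C}$ and $\Phi(Y)<\infty$. The projection satisfies $\langle Z-Y,X-Z\rangle\ge0$ for all $X\in{\cal C}$. Taking $X=Z+Y$ shows that $\epsilon\equiv\langle Z-Y,Z\rangle\ge\|Z-Y\|^2>0$. Put $g=(Z-Y)/\epsilon$ and $q=\|g\|^2$. By homogeneity,
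\be\label{support}
\langle g,X\rangle\ge R(X)\quad\text{whenever }R(X)>0,\qquad\langle g,Z\rangle=1=R(Z).
\ee
The choice $X=W$ gives $\|g-W\|^2\le q-1$. As $\langle W-g,Z\rangle=\langle W,Z\rangle-1$, it follows that $q\ge Q(Z)\ge1$. The choice $X=Y$ gives $0<R(Y)\le1-\epsilon q$. Also, $\|Z\|^2-\|Y\|^2=2\epsilon-\epsilon^2q\le2\epsilon$. It therefore suffices to show that
\be\label{gain}
\Phi(Y)\ge\Phi(Z)+2\epsilon q.
\ee
For $R=\ell$ this is immediate, since $\Phi(Z)=1$ and $\Phi(Y)\ge(1-\epsilon q)^{-2}$. For $R=w$, Eq.~(\ref{tangent}) gives
\[
\frac1{1-\epsilon q}\le\frac{w(Z)}{w(Y)}\le\langle h_Y,Y+\epsilon g\rangle\le1+\epsilon\sqrt{q\,\Phi(Y)}.
\]
Hence $\Phi(Y)\ge q(1-\epsilon q)^{-2}\ge q+2\epsilon q$, and it remains to check that $\Phi(Z)\le q$.

This last bound is a known property of conjugate variables \cite[Chap.~8]{MS}, and the proof is short. For a smooth Lipschitz function $\phi$ and small $|\delta|$, the centered version of $Z+\delta\phi(Z)$ lies in ${\cal K}$. The inequality in Eq.~(\ref{support}) is saturated at $\delta=0$, so differentiation gives
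\[
\langle g,\phi(Z)\rangle=\iint\dd p\,\dd p'\,\frac{\phi(Z(p))-\phi(Z(p'))}{Z(p)-Z(p')}.
\]
Apply this to the real and imaginary parts of $\phi(y)=1/(z-y)$, with $z=x+i\eta$ and $\eta>0$. The Cauchy transform $G$ of the law of $Z$ then satisfies $G(z)^2=\int\dd p\,g/(z-Z)$. Write ${\rm Im}\,G=-\pi\rho_\eta$, and let $P_\eta$ be the Poisson kernel. The imaginary part of the identity is $2\rho_\eta\,{\rm Re}\,G=\int\dd p\,g\,P_\eta(x-Z)$. By Cauchy-Schwarz, $4\rho_\eta({\rm Re}\,G)^2\le\int\dd p\,g^2P_\eta(x-Z)$. Since $\int\dd x\,G^3=0$, we get
\[
\frac{4\pi^2}{3}\int\dd x\,\rho_\eta^3=4\int\dd x\,\rho_\eta({\rm Re}\,G)^2\le q.
\]
Letting $\eta\to0$ gives $\Phi(Z)\le q$, and Eq.~(\ref{proj}) is proved.

Now let $X_t$ be the instanton. Take $r$ as in Eq.~(\ref{ermakov}), with $r_\pm\le R(t_\pm)$, and replace $Y_t=X_t/r(t)$ by $\Pi Y_t$ on $[t_-,t_+]$. The endpoints do not move. If $\kappa^2\le Q(\Pi Y_t)$ on the interval, Eqs.~(\ref{frame}) and (\ref{proj}) show that the action does not increase. By uniqueness $\Pi Y_t=Y_t$, that is,
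\be\label{compare}
R(t)\ge r(t)\qquad\text{on }[t_-,t_+].
\ee
The condition on $Q$ always holds for $\kappa=1$. On $[0,1]$ this gives Eq.~(\ref{res2}), and in particular $R(t)>0$. On subintervals, with $r_\pm=R(t_\pm)$, it gives the concavity of $R$.

For the equality case, call $\bar r(t)^2$ the right side of Eq.~(\ref{res2}), and suppose that $R(t_0)=\bar r(t_0)$ for some $t_0\in(0,1)$. Then $R=\bar r$ everywhere. Indeed, if $R(t_1)>\bar r(t_1)$, then Eq.~(\ref{compare}) on whichever of $[0,t_1]$ and $[t_1,1]$ contains $t_0$ would give $R(t_0)>\bar r(t_0)$.

Suppose next that at some interior time $t_2$, the point $Y_*=X_{t_2}/\bar r(t_2)\in{\cal C}$ is not a semicircle. By Eq.~(\ref{chain}), $\langle W,Y_*\rangle>1$, so we can choose $\kappa$ with $1<\kappa^2<Q(Y_*)$. Use this $\kappa$ on a short interval around $t_2$, with $r_\pm=\bar r(t_\pm)$. As the interval shrinks, $\Pi Y_t$ tends uniformly to $Y_*$, so the condition on $Q$ is eventually met. Equation (\ref{compare}) then gives $R(t_2)>\bar r(t_2)$, a contradiction. Thus every interior $X_t$ is a semicircle, and by continuity so are $X_A$ and $X_B$. The converse is the Wigner solution, whose minimality we confirm next. This completes (ii).

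For (iii) we separate the size of the spectrum from its shape, writing $X_t=r(t)\omega_t$ with $\|\omega_t\|=1$. By Eq.~(\ref{chain}), $\Phi(\omega)\ge1$. The Lagrangian is therefore at least $|\dot r|/(2r)$, and $r$ stays away from zero on any path of finite action. In the new time $\dd\tau=\dd t/r^2$, the action is
\be\label{polar}
\frac12\int_0^1\dd t\,\dot r^2+\int_0^T\dd\tau\left[\frac12\|\partial_\tau\omega\|^2+\frac18\Phi(\omega)\right],\qquad T=\int_0^1\frac{\dd t}{r^2}.
\ee
The second term is at least $T/8$, with equality for $\omega\equiv W$. So the Wigner instanton has the least action at given $\sigma_A,\sigma_B$. With Eqs.~(\ref{res1}) and (\ref{GZ}), this encloses the free energy of any pair:
\be\label{twosided}
F_W(w_Aw_B)\le F_2(A,B)\le F_W(\sigma_A\sigma_B)+\frac12\ln\frac{\sigma_A\sigma_B}{w_Aw_B}.
\ee

In the setting of (iii), both endpoints can be taken to be $\sqrt\theta X_A$, and
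\be\label{fS}
f(\theta)=\theta-\tfrac12\ln\theta-\chi_A-\tfrac34-S(\theta).
\ee
The shape $\omega$ now describes a loop based at $X_A$. Let ${\cal A}(T)$ be the infimum of the second term of Eq.~(\ref{polar}) over such loops of duration $T$. Let ${\cal B}(T)$ be the same infimum over paths that start at $X_A$ and end anywhere. Neither depends on $\theta$.

One can follow an initial piece of an instanton up to a point where $\Phi<\infty$, and then stay there. This shows that ${\cal B}$ is finite and that ${\cal B}(0^+)=0$. Truncating paths shows that ${\cal B}(T)-T/8$ is nondecreasing, and staying at $X_A$ gives ${\cal B}(T)\le K^2T/8$. Retracing a path backwards, or cutting a loop in two, gives respectively
\be
{\cal A}(2T)\le2{\cal B}(T),\qquad{\cal A}(T_1+T_2)\ge{\cal B}(T_1)+{\cal B}(T_2).
\ee
Hence ${\cal A}(T)=2{\cal B}(T/2)$, and ${\cal A}$ is midpoint concave. Being monotone, it is concave, with slopes between $1/8$ and $K^2/8$. It is thus the minimum of its supporting lines: ${\cal A}(T)=\min_\kappa[\kappa^2T/8+c(\kappa)]$, where $\kappa\in[1,K]$ is finite and $c(\kappa)=\sup_T[{\cal A}(T)-\kappa^2T/8]$.

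Insert this in Eq.~(\ref{polar}) and exchange the minimizations over $r$ and $\kappa$. We obtain
\be\label{env}
S(\theta)=\min_\kappa\big[S_\kappa(\theta)+c(\kappa)\big],\qquad
S_\kappa(\theta)=\min_{r(0)=r(1)=\sqrt\theta}\ \int_0^1\dd t\left[\frac{\dot r^2}{2}+\frac{\kappa^2}{8r^2}\right].
\ee
The first minimum is attained by a line that supports ${\cal A}$ at the duration $T$ of the instanton. Rescaling $r$ gives $S_\kappa(\theta)=\kappa S_1(\theta/\kappa)$, and $S_1(\theta)=\theta-\frac12\ln\theta-\frac12-F_W(\theta)$ is the Wigner action. Substitution in Eq.~(\ref{fS}) proves Eq.~(\ref{res3}), with $c_A(\kappa)=c(\kappa)+\chi_A+\frac34-\frac\kappa2(1-\ln\kappa)$.

Applying $\theta\partial_\theta$ to the bracket in Eq.~(\ref{res3}) gives $\frac12(\sqrt{\kappa^2+4\theta^2}-1)$, which is strictly increasing in $\kappa$. Any choice of maximizer $\kappa(\theta)$ is therefore nondecreasing. Wherever $f$ is differentiable, it has the same derivative as the bracket that touches it, so
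\be\label{kappa}
[2m(\theta)+1]^2-4\theta^2=\kappa(\theta)^2.
\ee
By right continuity of $m$, the left side is nondecreasing on all of $(0,\infty)$, with values in $[1,K^2]$. It tends to $1$ as $\theta\to0$, since $0\le m(\theta)\le\theta$.

Let $\kappa_\infty\le K$ be the limit of $\kappa(\theta)$ as $\theta\to\infty$. To show that $\kappa_\infty=K$, we may assume that $\kappa_\infty$ is finite. Taking $r$ constant gives $0\le S(\theta)\le{\cal A}(1/\theta)$, so $S(\infty)=0$ in all cases. Equations (\ref{fS}) and (\ref{kappa}) give, almost everywhere,
\be\label{Sprime}
-S'(\theta)=\frac{\sqrt{\kappa(\theta)^2+4\theta^2}-2\theta}{2\theta}\le\frac{\kappa_\infty^2}{8\theta^2},
\ee
and hence $8\theta S\le\kappa_\infty^2$. For the rescaled instanton $\hat X=X/\sqrt\theta$, this reads $\int\dd t\,[4\theta^2\|\partial_t\hat X\|^2+\Phi(\hat X)]\le\kappa_\infty^2$. So $\hat X_t\to X_A$ uniformly in $t$, and lower semicontinuity of $\Phi$ yields $K^2\le\kappa_\infty^2$, as required.

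Since $\kappa\ge1$, Eq.~(\ref{kappa}) also shows that $f'\ge F_W'$. Thus $f-F_W$ is nondecreasing. It vanishes at $\theta=0$, and tends to $-\chi_A-\frac14=-\ln w_A$ because $S(\infty)=0$.

For strict positivity we use the expansion in the narrow limit \cite{Collins,CGM}. For small $\theta$, $F_2(\theta A,B)$ is a convergent power series. Its $n$th coefficient is a universal polynomial in the moments, symmetric in $A,B$ and homogeneous of degree $n$ in each. In this polynomial the $n$th moment of $A$ has coefficient $k_n(B)/n$, where $k_n$ is the $n$th free cumulant. The polynomial therefore equals $k_n(A)k_n(B)/n$ plus terms that involve only lower cumulants. If $\rho_A\ne\rho_W$, there is a first $n\ge3$ with $k_n(A)\ne0$, and
\be\label{narrow}
f(\theta)-F_W(\theta)=\frac{k_n(A)^2}{n}\,\theta^n+O(\theta^{n+1}).
\ee
This is positive for small $\theta$, hence for all $\theta$ by monotonicity. The proof of (iii) is complete.

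As a by-product, integrating Eq.~(\ref{Sprime}) gives $\theta S(\theta)\to K^2/8=\frac{\pi^2}{6}\int\rho_A^3$. So Eq.~(\ref{dilute}) holds with an error $o(1/\theta)$ whenever $\rho_A\in L^3$, whether or not the density vanishes at the edges. If $\rho_A\notin L^3$, the correction is not $O(1/\theta)$.

The flat spectrum provides a check. It has $K=\pi/3$ and $w_A=\sqrt{12}\,e^{-5/4}$, so (iii) gives $0<f-F_W<0.0076$ at every coupling. In this case the HCIZ determinant is of Vandermonde type \cite{GMS}, and
\[
f(\theta)=\int_0^1\dd x\,(1-x)\ln\frac{\sinh6\theta x}{6\theta x}.
\]
For small $\theta$ this gives $f-F_W=\theta^4/100+\dots$, in agreement with Eq.~(\ref{narrow}) and $k_4=-1/5$. For large $\theta$ it gives $\kappa^2=\pi^2/9-\zeta(3)/(9\theta)+\dots$, which approaches $K^2$ from below.

One of our inequalities also holds without any limit. The kernel $e^{N\Tr MM'}$ on Hermitian matrices is positive definite, a property used in a similar way for entropic transport in \cite{Feydy}. Apply the Cauchy-Schwarz inequality for this kernel to the law of $\Omega A\Omega^\dagger$, with $\Omega$ Haar distributed, and the law of $\sqrt s$ times a GUE matrix. The result is $e^{Ns\Tr A^2}\le{\cal I}_2(A,A)\,(1-s^2)^{-N^2/2}$. By Eq.~(\ref{FW}), for every $N$ and every Hermitian $A$,
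\be
\ln{\cal I}_2(A,A)\ge N^2F_W\big(N^{-1}\Tr A^2\big).
\ee

In summary, the Wigner solution gives sharp lower bounds on the free energy, the overlap and the width of the instanton, for all centered, compactly supported spectra of finite entropy. For equal spectra, the whole dependence on the coupling is generated by Wigner formulas, with a parameter $\kappa$ that moves monotonically from $1$ to $\sigma/\ell$. Two questions remain open. The first is to characterize the functions $c_A$ that can occur in Eq.~(\ref{res3}). The second arises because $f-F_W$ becomes, in the dilute limit, the entropy deficit with respect to the semicircle. That deficit decreases along the free central limit theorem \cite{Shl}, and we do not know whether $f-F_W$ does so at every coupling.

\end{document}
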